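\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ran}{Range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{On Irregular Linear Quadratic Control:\\ Random Coefficient Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the indefinite stochastic linear quadratic (LQ) problem with bounded random coefficients in a Brownian filtration, without assuming that its Riccati equation is regular or solvable. For a convex cost, an optimal control exists if and only if the initial state satisfies a range condition and an integrability condition. Both involve one block of the maximal solution of an auxiliary Riccati equation with a compensating measure, and this solution always exists. It also gives the optimal cost and an explicit feedback gain. Solvability for all initial states at one time implies closed-loop solvability, with a random gain that has at most $n$ singular times, where $n$ is the state dimension. We then assume that the coefficients are smooth in It\^o's sense, that a uniform rank hypothesis holds, and that convexity survives a small decrease of the terminal weight. At most $2n$ algebraic layers then give range and rank conditions which are necessary and sufficient for solvability at all initial times and states for every such random terminal weight.
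\end{abstract}

\begin{IEEEkeywords}
Irregular LQ control; Random coefficients; Riccati equation; Open-loop solvability; Closed-loop solvability.
\end{IEEEkeywords}

\section{Introduction}

Let the state $x\in\mathbb R^n$ and the control $u\in\mathbb R^m$ be related by
\begin{equation}\label{state}
dx=(Ax+Bu)dt+(\bar A_jx+\bar B_ju)dw_j,\qquad x(\tau)=\xi .
\end{equation}
Here $w$ is a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and a repeated index $j$ is summed from $1$ to $d$. The initial pair consists of a stopping time $\tau\le T$ and $\xi\in L^2(\F_\tau)$. The cost is
\begin{equation}\label{cost}
J(\tau,\xi;u)=\E\int_\tau^T(x'Qx+2u'Sx+u'Ru)dt+\E\,x(T)'Hx(T).
\end{equation}
Throughout, $A,B,\bar A_j,\bar B_j,Q,S,R$ are bounded and predictable, and $H$ is bounded and $\F_T$-measurable. The weights $Q,R,H$ are symmetric and of any sign. Admissible controls are predictable with $\E\int_\tau^T|u|^2dt<\infty$.

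\medskip
\textbf{Problem (LQ):} Minimize $J(\tau,\xi;u)$ over the admissible controls.
\medskip

A minimizer can exist only under the following convexity condition. It passes to later stopping times, since controls can be extended by zero.

\begin{assumption}\label{a1}
$J(\tau,0;u)\ge0$ for every admissible $u$.
\end{assumption}

The closest earlier results are as follows.
\begin{itemize}
\item For deterministic coefficients, Sun, Li and Yong \cite{SLY} showed that an optimal control may exist when the Riccati equation has no regular solution. They characterized existence by the convergence of penalized controls, and \cite{WSY} obtained feedback representations by a limiting procedure. Zhang and Xu \cite{ZX} proposed a multi-layer method; see also \cite{ZX2}. Their main theorem asserts that, once a range condition holds in some layer, the problem is solvable if and only if a terminal constraint can be met. The Riccati equations of the layers are assumed to have solutions, and their terminal values are left free. Controls meeting the constraint are constructed when the remaining diffusion input has full row rank, under further sufficient conditions.

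\item For random coefficients, the problem goes back to Bismut \cite{Bi}. It was solved by Tang \cite{T1,T2} for positive weights and by Sun, Xiong and Yong \cite{SXY} for uniformly convex costs. Zhang, Yang and Meng \cite{ZYM} treat the degenerate case under a uniform quadratic lower bound on the value. They show that the value matrix solves a Riccati equation with a compensating measure. Their test for attainment is the behavior of the penalized controls from the given initial pair.

\item Terminal constraints lead to controllability. For constant coefficients, algebraic criteria were given by Peng \cite{Pe}, Goreac \cite{Go}, and L\"u and Wang \cite{LW}.
\end{itemize}

To describe our approach, adjoin to \eqref{state} the costate equation and two residuals:
\begin{gather}
dp=-(A'p+\bar A_j'q_j+Qx+S'u)dt+q_jdw_j,\label{costate}\\
r=Ru+Sx+B'p+\bar B_j'q_j,\qquad e=Hx(T)-p(T).\label{res}
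\end{gather}
An \emph{extremal} is a square integrable solution of \eqref{state} and \eqref{costate} with $r=0$ and $e=0$.

\begin{lemma}[Maximum Principle]\label{MP}
Under Assumption \ref{a1}, a control is optimal if and only if it belongs to an extremal with $x(\tau)=\xi$. Its cost is then $\E\,p(\tau)'\xi$.
\end{lemma}

Example \cite{SLY,ZX}: Let $dx=(u_1+u_2)dt+(u_1-u_2)dw$ and $J=\E x(1)^2$. The usual Riccati equation has the constant solution $1$, which is irregular. Yet a constant control with $u_1=u_2$ achieves the cost $0$.

We work with the Riccati equation of a different problem, that of minimizing $\E\int|r|^2dt+\E|e|^2$. Its weights are nonnegative whatever the signs in \eqref{cost}. There are three contributions.

Firstly, Theorem \ref{main} is a necessary and sufficient condition for solvability at each initial pair, under Assumption \ref{a1} alone. One matrix process $W$ serves all initial pairs. Compared with \cite{ZX}, the coefficients may be random, no solvability or range hypothesis is made, and no terminal value or steering control remains to be found. The lower bound on the value used in \cite{ZYM} is not needed.

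Secondly, we give a multi-layer method for It\^o-smooth coefficients of uniform rank (Assumption \ref{a2}), and for terminal weights that can be slightly decreased without losing convexity. The layers use only It\^o differentiation and linear algebra. Under two range conditions they determine the terminal constraint (Theorem \ref{constraint}). These conditions and one rank condition characterize solvability for all such weights (Theorem \ref{rankthm}).

Thirdly, for general bounded coefficients, Theorem \ref{feedback} expresses an optimal gain by a pointwise formula. It also shows that solvability for all initial states at one time gives a uniquely solvable closed-loop system.

Treating a forward-backward equation as a control problem for its residual is due to Ma and Yong \cite{MY}, and our duality step is the range inclusion argument of Douglas \cite{Do}. The layers adapt the invariant subspace recursion of geometric control \cite{HS,Go,LW}. Their estimate borrows the integration by parts of \cite{Ko} and the use of intervals accumulating at the final time from \cite{PW}. No result of \cite{ZX} is used in the proofs.

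Section II contains the preliminaries and Section III constructs $W$. Section IV proves the solvability criteria and Section V treats feedback. Examples and conclusions are in Sections VI and VII.

Notation: $L'$ and $L^\dag$ are the transpose and the Moore--Penrose inverse of $L$. Projectors are orthogonal. The $L^2$ norm of a random variable or of a process is $\|\cdot\|$, and ``a.e.'' refers to $dt\otimes d\mathbb P$. The deterministic constant $C$ may change from line to line.

\section{Definitions and Preliminaries}

\begin{definition}
Problem (LQ) is (open-loop) solvable at $(\tau,\xi)$ if it has an optimal control. It is solvable everywhere if it is solvable at every $(t,x_0)\in[0,T)\times\mathbb R^n$. The energy of a control is $\|u\|^2+\|x(T)\|^2$.
\end{definition}

When optimal controls exist, they form a closed affine space. Exactly one of them has least energy.

\begin{definition}
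Problem (LQ) is closed-loop solvable on $[t_0,T]$ if there is a predictable gain $\hat K$ with the following property. For every $x_0\in\mathbb R^n$, equation \eqref{state} with $u=\hat Kx$ and $x(t_0)=x_0$ has a unique continuous adapted solution, and $\hat Kx$ is admissible and optimal.
\end{definition}

As in \cite{ZX}, the gain itself need not be square integrable.

Put $z=(x,p)$, $v=(u,q_1,\dots,q_d)$ and $\JJ z=(p,-x)$. Write \eqref{state}, \eqref{costate} and \eqref{res} as the forward system
\begin{equation}\label{ham}
dz=(\cA z+\cB v)dt+(\cC_jz+\cD_jv)dw_j,\qquad r=Fz+Gv,\qquad e=Mz(T),
\end{equation}
whose coefficients are bounded. A \emph{trajectory} on $[\tau,T]$ is a solution with $z(\tau)\in L^2(\F_\tau)$ and square integrable predictable $v$. We denote it by $z$. The data $x(\tau)$, $u$ and $e$ of a trajectory can be prescribed independently: solve \eqref{state} forward and then \eqref{costate} backward.

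In the Hilbert space of pairs formed by a control and an element of $L^2(\F_T;\mathbb R^n)$, set
\[
\rho(z)=(r,e),\qquad \iota(z)=(u,x(T)).
\]
Let $J(z,\tilde z)$ be the symmetric bilinear form of the cost. It\^o's formula for $p'\tilde x$ gives
\[
J(z,\tilde z)=\E\,p(\tau)'\tilde x(\tau)+\langle\rho(z),\iota(\tilde z)\rangle .
\]
Hence, when $e=0$, the gradient of the cost is $2r$, and Lemma \ref{MP} follows. By symmetry of $J$,
\begin{equation}\label{green}
\E(\JJ z(\tau))'\tilde z(\tau)=\langle\iota(z),\rho(\tilde z)\rangle-\langle\rho(z),\iota(\tilde z)\rangle .
\end{equation}

\begin{lemma}\label{dual}
Let $\zeta\in L^2(\F_\tau;\mathbb R^{2n})$. There is an extremal with $z(\tau)=\zeta$ and $\iota(z)=h$ if and only if
\begin{equation}\label{riesz}
\E(\JJ\zeta)'\tilde z(\tau)=\langle h,\rho(\tilde z)\rangle\quad\text{for all trajectories }\tilde z .
\end{equation}
\end{lemma}

\emph{Proof.} ``Necessity'' is \eqref{green}. ``Sufficiency'': write $\zeta=(\xi,\pi)$ and $h=(u,\chi)$. Let $z$ be the trajectory with $x(\tau)=\xi$, control $u$ and $e=0$. Subtracting \eqref{riesz} from \eqref{green} gives
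\[
\E(p(\tau)-\pi)'\tilde x(\tau)=\E(x(T)-\chi)'\tilde e-\E\int_\tau^Tr'\tilde u\,dt .
\]
Since $\tilde x(\tau)$, $\tilde e$ and $\tilde u$ are arbitrary, $p(\tau)=\pi$, $x(T)=\chi$ and $r=0$. \done

We use three known facts.
\begin{enumerate}
\item[(F1)] \cite{T1,T2} Consider an LQ problem with bounded random coefficients, no cross term, nonnegative state and terminal weights, and a uniformly positive control weight. Its conditional value at every stopping time is the quadratic form of one bounded, continuous, adapted, nonnegative matrix process. Along each admissible trajectory, the value plus the accumulated cost is a submartingale.
\item[(F2)] Let $d\eta=\alpha\,dt+\beta_jdw_j$ have square integrable data, with $|\alpha|\le C(|\eta|+|\beta|+|f|)$. Then, on $[a,b]$,
\[
\sup_s\|\eta(s)\|+\|\alpha\|+\|\beta\|\le C(\|\eta(b)\|+\|f\|).
\]
This follows from It\^o's formula for $|\eta|^2$ and Gronwall's lemma.
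\item[(F3)] \cite[Ch.~IV, Sec.~7]{Pr} Let $X=\int\beta_jdw_j+V$ be real valued, with $V$ adapted, c\`adl\`ag and of finite variation. Then $\beta=0$ a.e.\ on $\{X=0\}$, by the occupation formula. If $X\ge0$, the Lebesgue density of $dV$ is nonnegative a.e.\ on $\{X=0\}$, since $\int1_{\{X_-=0\}}dX$ is nondecreasing by Tanaka's formula.
\end{enumerate}

\section{A Regular Riccati Equation for the Residual}

For symmetric $2n\times2n$ matrices $W,\Xi_1,\dots,\Xi_d$, let
\begin{align*}
\Upsilon&=G'G+\cD_j'W\cD_j,\qquad \Gamma=G'F+\cB'W+\cD_j'(W\cC_j+\Xi_j),\\
\Psi&=F'F+\cA'W+W\cA+\cC_j'W\cC_j+\cC_j'\Xi_j+\Xi_j\cC_j .
\end{align*}
Consider
\begin{equation}\label{ric}
\begin{gathered}
dW=-(\Psi-\Gamma'\Upsilon^\dag\Gamma)dt+dN+\Xi_jdw_j,\qquad W(T)=M'M,\\
W\ge0,\qquad \Ran\Gamma\subseteq\Ran\Upsilon\quad\text{a.e.}
\end{gathered}
\end{equation}
In a solution, $W$ is bounded, adapted and c\`adl\`ag, and $\Xi$ is predictable. The process $N$ is adapted, c\`adl\`ag and nondecreasing in the matrix order, with $N(0)=0$. Also $\int_0^T(|\Xi|^2+|\Gamma'\Upsilon^\dag\Gamma|)dt<\infty$ a.s. Let $\dot N$ be a predictable version of the Lebesgue density of $dN$.

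For $d=1$, the existence of a solution representing the value is a case of \cite[Theorem 2.3]{ZYM}. We include a proof, which follows the flow argument of \cite{T2,ZYM}.

\begin{lemma}\label{W}
For every solution of \eqref{ric} and every trajectory on $[\tau,T]$,
\begin{equation}\label{square}
\begin{gathered}
\|\rho(z)\|^2=\E\,z(\tau)'W(\tau)z(\tau)+\Delta(z),\\
\Delta(z)=\E\int_\tau^T|\Upsilon^{1/2}(v+\Upsilon^\dag\Gamma z)|^2dt+\E\int_{(\tau,T]}z'\,dN\,z .
\end{gathered}
\end{equation}
Equation \eqref{ric} has a maximal solution. For all $\tau$ and $\zeta\in L^2(\F_\tau)$, it satisfies
\begin{equation}\label{value}
\E\,\zeta'W(\tau)\zeta=\inf\{\|\rho(z)\|^2:\ z(\tau)=\zeta\}.
\end{equation}
\end{lemma}

\emph{Proof.} For \eqref{square}, apply It\^o's formula to $z'Wz$, complete the square and localize. Dominated convergence applies to $z'Wz$, and monotone convergence to the integrals.

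Add $\varepsilon\|v\|^2$ to $\|\rho(z)\|^2$. A bounded feedback removes the cross term, so (F1) gives a value matrix $W_\varepsilon$. Let $W$ be the decreasing limit of $W_{1/k}$. Interchanging two infima gives \eqref{value}.

For a constant matrix $L$, let $\Phi_L$ be the fundamental matrix of \eqref{ham} under $v=Lz$. It is invertible. Put
\[
X_L(t)=\Phi_L(t)'W(t)\Phi_L(t)+\int_0^t\Phi_L'(F+GL)'(F+GL)\Phi_L\,ds .
\]
For each vector $a$, the process $a'X_La$ is a decreasing limit of continuous nonnegative submartingales with a common integrable bound. By Meyer's theorem on monotone limits \cite[VI.18]{DM}, it is a c\`adl\`ag submartingale, up to indistinguishability.

Take $L=0$. The Doob--Meyer decomposition, martingale representation and the product rule give $dW=dV+\Xi_jdw_j$, with $V$ predictable and of finite variation. For general $L$, the predictable finite variation part of $X_L$ is
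\[
\int\Phi_L'\big[dV+(\Psi+L'\Gamma+\Gamma'L+L'\Upsilon L)dt\big]\Phi_L .
\]
Hence the bracket is a nonnegative matrix measure, a.s.\ for all rational $L$. So the singular part of $dV$ is nonnegative, and its density $\dot V$ satisfies
\[
\begin{bmatrix}\dot V+\Psi&\Gamma'\\ \Gamma&\Upsilon\end{bmatrix}\ge0\quad\text{a.e.}
\]
By Schur complementation, $\Ran\Gamma\subseteq\Ran\Upsilon$ and $0\le\Gamma'\Upsilon^\dag\Gamma\le\dot V+\Psi$. Thus \eqref{ric} holds with $dN=dV+(\Psi-\Gamma'\Upsilon^\dag\Gamma)dt$. Finally, \eqref{square} and \eqref{value} show that every solution is at most $W$. \done

\section{Solution to Irregular LQ Control}

\subsection{Bounded Coefficients}

Split $W$ into $n\times n$ blocks according to $z=(x,p)$, and put $P=-W_{12}W_{22}^\dag$.

\begin{theorem}\label{main}
Under Assumption \ref{a1}, the following are equivalent.
\begin{enumerate}
\item Problem (LQ) is solvable at $(\tau,\xi)$.
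\item The maximal solution of \eqref{ric} satisfies
\begin{equation}\label{crit}
\xi\in\Ran W_{22}(\tau)\ \text{ a.s.},\qquad \E\,\xi'W_{22}^\dag(\tau)\xi<\infty .
\end{equation}
\item Some solution of \eqref{ric} satisfies \eqref{crit}.
\end{enumerate}
In this case, with the maximal solution, the optimal cost is $\E\,\xi'P(\tau)\xi$. The least energy of an optimal control is $\E\,\xi'W_{22}^\dag(\tau)\xi$, and the corresponding extremal has $p(\tau)=P(\tau)\xi$.
\end{theorem}

\emph{Proof.} 1)$\Rightarrow$2). Take an extremal from $\xi$, with energy $c^2$. Apply \eqref{green} to the trajectories with $\tilde z(\tau)=(0,\eta)$. By \eqref{value},
\[
|\E\,\xi'\eta|\le c\,(\E\,\eta'W_{22}(\tau)\eta)^{1/2},\qquad\eta\in L^2(\F_\tau).
\]
The choice $\eta=(I-W_{22}W_{22}^\dag)\xi$ gives the range condition. The choice $\eta=W_{22}^\dag\xi\,1_{\{|W_{22}^\dag\xi|\le k\}}$, with $k\to\infty$, gives $\E\,\xi'W_{22}^\dag\xi\le c^2$.

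The implication 2)$\Rightarrow$3) is trivial.

3)$\Rightarrow$1). Put $c^2=\E\,\xi'W_{22}^\dag\xi$, $y=(0,-W_{22}^\dag\xi)$ and $\zeta=(\xi,P\xi)$, all at time $\tau$. Then $Wy=\JJ\zeta$ and $\E\,y'Wy=c^2$. As $W$ is bounded, $\zeta\in L^2$. The Cauchy--Schwarz inequality and \eqref{square} give
\begin{equation}\label{cs}
|\E(\JJ\zeta)'\tilde z(\tau)|\le c\,\big(\E\,\tilde z(\tau)'W(\tau)\tilde z(\tau)\big)^{1/2}\le c\,\|\rho(\tilde z)\| .
\end{equation}
By the Riesz theorem, \eqref{riesz} holds for some $h$ in the closure of the range of $\rho$, with $\|h\|\le c$. Lemmas \ref{dual} and \ref{MP} give an optimal control with cost $\E\,\xi'P\xi$ and energy at most $c^2$. For the maximal solution, the first part of the proof shows that this energy is the least possible. \done

\begin{remark}
For deterministic data the maximal solution is deterministic. A convex problem is then solvable for all initial states at $t_0$ if and only if $W_{22}(t_0)>0$.
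\end{remark}

\subsection{The Layers}

Let $\cS$ be the class of bounded continuous adapted processes $\varphi$ such that $d\varphi=\partial_0\varphi\,dt+\partial_j\varphi\,dw_j$, where all iterated It\^o derivatives $\partial_{i_1}\cdots\partial_{i_k}\varphi$ exist and are bounded and continuous. It contains $f(t,w(t))$ for $f\in C_b^\infty$, and is closed under smooth functions.

If a matrix $L\in\cS$ has bounded $L^\dag$, then $L^\dag=f(L'L)L'$ for a smooth $f$, so $L^\dag\in\cS$. The projector $L^\dag L$ is then continuous, so $\rank L$ is a deterministic constant.

For $L\in\cS$ with $2n$ columns, a trajectory satisfies $d(Lz)=\alpha_Ldt+\beta_{L,j}dw_j$, where
\begin{align*}
\alpha_L(z,v)&=(\partial_0L)z+L(\cA z+\cB v)+(\partial_jL)(\cC_jz+\cD_jv),\\
\beta_{L,j}(z,v)&=(\partial_jL)z+L(\cC_jz+\cD_jv).
\end{align*}
Start from $\Theta_0=0$. The $k$th layer defines $\Gamma_k$, $\Upsilon_k$, $C_k$ and the next projector by
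\begin{equation}\label{layer}
\Gamma_kz+\Upsilon_kv=\begin{bmatrix}Fz+Gv\\ \Theta_kz\\ \alpha_{\Theta_k}(z,v)\\ \beta_{\Theta_k}(z,v)\end{bmatrix},\qquad
C_k=(I-\Upsilon_k\Upsilon_k^\dag)\Gamma_k,\qquad \Theta_{k+1}=C_k^\dag C_k .
\end{equation}
Write $\Theta=\Theta_{2n}=[\Theta_x\ \ \Theta_p]$, with $n$ columns in each block, and put
\[
\Upsilon_\Theta=G'G+\cD_j'\Theta\cD_j,\qquad \Gamma_\Theta=\cB'\Theta+\cD_j'\,\partial_j\Theta .
\]
The two range conditions, understood a.s.\ for all $t$, are
\begin{align}
\Ran\Theta_x&\subseteq\Ran\Theta_p,\label{R1}\\
\Ran\Gamma_\Theta&\subseteq\Ran\Upsilon_\Theta .\label{R2}
\end{align}
The next assumption is in force for the rest of this section.

\begin{assumption}\label{a2}
The coefficients $A,B,\bar A_j,\bar B_j,Q,S,R$ belong to $\cS$. The matrices $\Upsilon_k,C_k$ $(0\le k\le2n)$, $\Theta_p$ and $\Upsilon_\Theta$ have bounded Moore--Penrose inverses. If \eqref{R1} and \eqref{R2} hold, so do $\Upsilon_*$ and $D$ in \eqref{ZD} below.
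\end{assumption}

It is automatic for constant coefficients, and it does not involve $H$. By \eqref{layer}, $\ker\Theta_{k+1}$ consists of those $z$ for which $\Gamma_kz+\Upsilon_kv=0$ has a solution $v$. Hence the kernels decrease. Their dimensions are constant, so $\Theta_{2n+1}=\Theta$.

\begin{lemma}\label{layers}
Let $t<T$.
\begin{enumerate}
\item A trajectory with $r=0$ satisfies $\Theta z=0$. Every $\zeta\in L^2(\F_t)$ with $\Theta(t)\zeta=0$ starts such a trajectory.
\item If $r=0$ and $z(T)=0$, then $\JJ z\in\Ran\Theta$ on $[t,T]$.
\item Under \eqref{R2}, every $\zeta\in L^2(\F_t)$ with $\JJ\zeta\in\Ran\Theta(t)$ starts a trajectory with $r=0$ and $z(T)=0$.
\end{enumerate}
\end{lemma}

\emph{Proof.} 1) If $r$ and $\Theta_kz$ vanish identically, so do the drift and the diffusion of $\Theta_kz$. Then $\Theta_{k+1}z=0$ by \eqref{layer} and continuity. Conversely, for any square integrable $\bar v$, use
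\begin{equation}\label{friend}
v=-\Upsilon_{2n}^\dag\Gamma_{2n}(I-\Theta)z+(I-\Upsilon_{2n}^\dag\Upsilon_{2n})\bar v .
\end{equation}
Since $C_{2n}(I-\Theta)=0$, we get $\Gamma_{2n}z+\Upsilon_{2n}v=\Gamma_{2n}\Theta z$. Thus $\Theta z$ solves a homogeneous linear equation with zero initial value. It vanishes, and so does $r$.

2) Apply \eqref{green} on $[s,T]$ to $z$ and to a trajectory with $\tilde r=0$ and $\tilde z(s)=(I-\Theta)\JJ z(s)$. This gives $\|(I-\Theta)\JJ z(s)\|^2=0$.

3) It is enough to prove that every trajectory on $[t,T]$ satisfies
\begin{equation}\label{obs}
\|\Theta(t)z(t)\|\le C_t\|r\| .
\end{equation}
Indeed, the Riesz theorem then gives \eqref{riesz} with $h=(u,0)$, and Lemma \ref{dual} gives an extremal with $x(T)=0$, hence $p(T)=0$. Put $g(s)=\|\Theta(s)z(s)\|+\|r\|$, with $\|r\|$ taken over $[t,T]$. Fix $t\le a<b\le T$. The constants below do not depend on $a,b$.

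\emph{Step 1: a priori bound.} Let $v_1=v+\Upsilon_{2n}^\dag\Gamma_{2n}(I-\Theta)z$. The maps $r$, $\alpha_\Theta$ and $\beta_\Theta$ take the same values at $(z,v)$ and at $(\Theta z,v_1)$. By \eqref{R2},
\[
|\alpha_\Theta(0,v_1)|=|\Gamma_\Theta'\Upsilon_\Theta^\dag\Upsilon_\Theta v_1|\le C\big(|Gv_1|+|\beta_\Theta(0,v_1)|\big).
\]
So $|\alpha_\Theta|\le C(|\Theta z|+|\beta_\Theta|+|r|)$ along the trajectory. By (F2),
\begin{equation}\label{apriori}
g(a)\le Cg(s)\quad(a\le s\le T),\qquad \|\alpha_\Theta\|+\|\beta_\Theta\|\le Cg(b)\quad\text{on }[a,b].
\end{equation}
On $[a,b]$, subtract from $z$ the trajectory \eqref{friend} that starts at $(I-\Theta)z(a)$ and has $\bar v=v$. This changes neither $r$ nor $\Theta z$. Afterwards $z(a)=\Theta z(a)$ and $v\perp\ker\Upsilon_{2n}$, so $|v|\le C(|z|+|r|+|\alpha_\Theta|+|\beta_\Theta|)$. Gronwall's lemma gives $\|z\|+\|v\|\le Cg(b)$ on $[a,b]$.

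\emph{Step 2: interpolation.} If $g(b)=0$, then $g(a)=0$. Otherwise normalize $g(b)=1$. Put
\[
\varphi(s)=(s-a)(b-s),\qquad \eta_k=\Theta_kz,\qquad \ell_k=\|\varphi^k\eta_k\| .
\]
Let $\alpha_k$ and $\beta_k$ be the drift and the diffusion of $\eta_k$. By Step 1, $\eta_k$, $\alpha_k$ and $\beta_k$ have norm at most $C$ on $[a,b]$. It\^o's formula for $\varphi^{2k+2}|\eta_k|^2$ has no boundary terms and gives
\begin{equation}\label{beta}
\|\varphi^{k+1}\beta_k\|^2\le C\ell_k .
\end{equation}
By \eqref{layer},
\[
\eta_{k+1}=C_k^\dag(I-\Upsilon_k\Upsilon_k^\dag)(\Gamma_kz+\Upsilon_kv)=L_0r+L_1\eta_k+L_2\alpha_k+L_3\beta_k,
\]
with $L_i\in\cS$. Multiply by $\varphi^{2k+2}\eta_{k+1}'$ and integrate over $[a,b]\times\Omega$. The terms in $r$, $\eta_k$ and $\beta_k$ contribute at most $C(\|r\|+\ell_k+\ell_k^{1/2})$.

For the remaining term, let $f=L_2'\eta_{k+1}$. This process and its It\^o coefficients have norm at most $C$. It\^o's formula for $\varphi^{2k+2}f'\eta_k$ and \eqref{beta} give
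\[
\Big|\E\int_a^b\varphi^{2k+2}f'\alpha_k\,ds\Big|\le C(\ell_k+\ell_k^{1/2}).
\]
Since $\ell_k\le C$, we have $\ell_{k+1}^2\le C(\|r\|+\ell_k^{1/2})$. Also $\ell_0=0$ and $\|r\|\le1$. Hence $\ell_{2n}\le C\|r\|^\theta$ with $\theta=16^{-n}$.

Multiply the first inequality in \eqref{apriori} by $\varphi(s)^{2n}$ and take the $L^2(a,b)$ norm. After undoing the normalization, we obtain
\begin{equation}\label{interp}
g(a)\le C(b-a)^{-\kappa}\|r\|^\theta g(b)^{1-\theta},\qquad\kappa=4n+\tfrac12 .
\end{equation}

\emph{Step 3: iteration.} With $t_i=T-2^{-i}(T-t)$, inequality \eqref{interp} gives
\[
g(t)\le g(t_l)^{(1-\theta)^l}\prod_{i=0}^{l-1}\Big[C\,2^{(i+1)\kappa}(T-t)^{-\kappa}\|r\|^\theta\Big]^{(1-\theta)^i}.
\]
The function $g$ is bounded. Letting $l\to\infty$ yields $g(t)\le C(T-t)^{-\kappa/\theta}\|r\|$, which proves \eqref{obs}. \done

\subsection{The Terminal Constraint}

Assume \eqref{R1} and \eqref{R2}, and put
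\[
\Pi=\Theta_p^\dag\Theta_p,\qquad Y=I-\Pi,\qquad P_1=-\Theta_p^\dag\Theta_x,\qquad P_0=P_1+P_1'-P_1\Pi .
\]
By \eqref{R1}, $\Theta z=0$ means $\Pi p=P_1x$. Taking orthogonal complements, $\JJ z\in\Ran\Theta$ means $Yx=0$ and $p=P_1'x$. By parts 3) and 1) of Lemma \ref{layers}, the second property implies the first. Thus $P_1\Pi$ is symmetric, so $P_0$ is symmetric and $\Pi P_0=P_1$. With $\hat p=p-P_0x$,
\begin{equation}\label{spaces}
\Theta z=0\iff\Pi\hat p=0,\qquad \JJ z\in\Ran\Theta\iff Yx=0,\ \hat p=0 .
\end{equation}

It\^o's formula for $x'P_0x$ gives $J(t,\xi;u)=\E\,\xi'P_0(t)\xi+\hat J(t,\xi;u)$, where $\hat J$ has the weights
\begin{gather*}
\hat R=R+\bar B_j'P_0\bar B_j,\qquad \hat S=S+B'P_0+\bar B_j'(P_0\bar A_j+\partial_jP_0),\qquad \hat H=H-P_0(T),\\
\hat Q=Q+\partial_0P_0+A'P_0+P_0A+\bar A_j'P_0\bar A_j+\bar A_j'\partial_jP_0+(\partial_jP_0)\bar A_j .
\end{gather*}
Let $\hat q$ be the diffusion of $\hat p$. Substitution shows that $(\hat p,\hat q)$ satisfies \eqref{costate} and \eqref{res} with these weights and the same $r,e$.

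Next, $d(Yx)=(A_*x+B_*u)dt+(\bar A_{*j}x+\bar B_{*j}u)dw_j$, where
\begin{gather*}
A_*=\partial_0Y+YA+(\partial_jY)\bar A_j,\qquad B_*=YB+(\partial_jY)\bar B_j,\\
\bar A_{*j}=\partial_jY+Y\bar A_j,\qquad \bar B_{*j}=Y\bar B_j .
\end{gather*}
Define
\begin{equation}\label{ZD}
\begin{gathered}
\Upsilon_*=\hat R^2+\bar B_{*j}'\bar B_{*j},\qquad Z=I-\Upsilon_*^\dag\Upsilon_*,\qquad D=[\bar B_1'\ \cdots\ \bar B_d']'Z,\\
K_0=-\Upsilon_*^\dag(\hat R\hat S+\bar B_{*j}'\bar A_{*j})\Pi,\qquad H_*=\hat H-\hat H\Pi(\Pi\hat H\Pi)^\dag\Pi\hat H .
\end{gathered}
\end{equation}
In products with $\hat H$, the projector $\Pi$ is taken at time $T$. The \emph{reduced problem} is to minimize
\[
J_*(\mu)=\E\int_t^T(y'\hat Qy+2\mu'\hat Sy+\mu'\hat R\mu)ds+\E\,y(T)'H_*y(T)
\]
over admissible $\mu$ with $Z\mu=0$, subject to
\begin{equation}\label{red}
dy=(A_*y+B_*\mu)ds+(\bar A_{*j}y+\bar B_{*j}\mu)dw_j,\qquad y(t)=Y(t)\xi .
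\end{equation}

Let $\cH$ be the set of bounded symmetric $\F_T$-measurable $H$ such that, for some $\varepsilon>0$, Assumption \ref{a1} holds at time $0$ with terminal weight $H-\varepsilon I$. This set is open in the $L^\infty$ norm. If the running cost is nonnegative, it contains every uniformly positive $H$.

\begin{theorem}\label{constraint}
Let Assumption \ref{a2}, \eqref{R1} and \eqref{R2} hold. Let $H\in\cH$, $t<T$ and $\xi\in L^2(\F_t)$. Then the reduced problem is uniformly convex. If $\mu^*$ is its minimizer, then
\[
\inf_uJ(t,\xi;u)=\E\,\xi'P_0(t)\xi+J_*(\mu^*).
\]
A control is optimal if and only if $u=K_0x+\mu^*+Z\nu$, with an admissible $\nu$ such that
\begin{equation}\label{terminal}
\Pi(T)\big(H-P_0(T)\big)x(T)=0 .
\end{equation}
\end{theorem}

\emph{Proof.} \emph{Step 1: decoupling.} Call a pair of vectors $(x,u)$ \emph{silent} if
\[
\hat Qx+\hat S'u=0,\qquad \hat Sx+\hat Ru=0,\qquad A_*x+B_*u=0,\qquad \bar A_{*j}x+\bar B_{*j}u=0\ \text{ for all }j.
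\]
We claim that $(0,Z\nu)$ and $(\Pi x,K_0x)$ are silent for all vectors $\nu$ and $x$.

By definition, $\hat RZ=0$ and $Y\bar B_jZ=0$. A trajectory with $r=0$ has $\Pi\hat p=0$, hence $\Pi\hat q_j=(\partial_jY)\hat p$. Therefore
\[
0=Zr=Z\hat Sx+ZB_*'\hat p .
\]
By continuity this holds at the initial time, where $x$ and $\hat p\in\Ran Y$ are arbitrary. So $Z\hat S=0$ and $YB_*Z=0$. The identity $\partial_jY=Y\partial_jY+(\partial_jY)Y$ gives $B_*Z=YB_*Z$. Thus $(0,Z\nu)$ is silent.

Now let $s<T$, and let $\xi_0\in L^2(\F_s)$ take values in $\Ran\Pi(s)$. By Lemma \ref{layers} and \eqref{spaces}, there is a trajectory from $x(s)=\xi_0$ with $r=0$, $Yx=0$, $\hat p=0$ and $x(T)=0$. Along it, $(x,u)$ is silent a.e. The second and fourth equations of silence give $u=K_0x+Zu$. Hence $(x,K_0x)$ is silent a.e., and by continuity at time $s$. This proves the claim.

Every control can be written as $u=K_0x+\mu+Z\nu$ with $Z\mu=0$. Conversely, any admissible $\mu,\nu$ define an admissible control in this way. By the claim, $y=Yx$ solves \eqref{red}, and the running cost of $\hat J$ equals that of $J_*$.

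\emph{Step 2: the effect of $\nu$.} Consider
\begin{equation}\label{free}
dx=(A^0x+BZ\nu)ds+(\bar A_j^0x+\bar B_jZ\nu)dw_j,\qquad A^0=A+BK_0,\quad \bar A^0_j=\bar A_j+\bar B_jK_0 .
\end{equation}
Let $\cR_t$ be the space of its terminal values from $x(t)=0$. By Step 1,
\[
\cR_t\subseteq\cX:=\{\chi\in L^2(\F_T):Y(T)\chi=0\},
\]
and \eqref{free} can steer every square integrable state in $\Ran\Pi(s)$ to zero, for $s<T$.

Given $\chi\in\cX$ and $s\in[t,T)$, solve \eqref{free} with $\nu=0$ from $\Pi(s)\E[\chi|\F_s]$. Subtracting a solution steered to zero shows that its terminal value lies in $\cR_s\subseteq\cR_t$. As $s\uparrow T$, this value tends to $\chi$ in $L^2$. So $\cR_t$ is dense in $\cX$.

Since $H\in\cH$, we have $\E\chi'\hat H\chi\ge\varepsilon\|\chi\|^2$ on $\cR_t$, hence on $\cX$. Thus $\Pi\hat H\Pi\ge\varepsilon\Pi$, and $H_*$ is bounded. Completing the square gives $x'\hat Hx\ge(Yx)'H_*(Yx)$, with equality exactly when $\Pi\hat Hx=0$. By density, $\inf_\nu\hat J=J_*(\mu)$ for each $\mu$, and this infimum is attained exactly when \eqref{terminal} holds.

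\emph{Step 3: uniform convexity.} Take $\xi=0$. Then $\hat J\ge\varepsilon\|x(T)\|^2\ge\varepsilon\|y(T)\|^2$, so $J_*(\mu)\ge\varepsilon\|y(T)\|^2$. Let $(p_*,q_*)$ be the costate of the reduced problem with $p_*(T)=H_*y(T)$, and put
\[
r_*=\hat R\mu+\hat Sy+B_*'p_*+\bar B_{*j}'q_{*j}.
\]
The map $\mu\mapsto r_*$ is the bounded nonnegative operator of the form $J_*$. Hence $\|r_*\|^2\le CJ_*(\mu)$. If $\beta$ is the diffusion of $y$, then
\[
|\mu|\le C|\Upsilon_*\mu|\le C\big(|r_*|+|y|+|p_*|+|\beta|+|q_*|\big).
\]
Applying (F2) to $(y,p_*)$ gives
\[
\|\mu\|^2\le C(\|r_*\|^2+\|y(T)\|^2)\le CJ_*(\mu).
\]
For general $\xi$ there is therefore a unique minimizer, and $\|\mu^*\|\le C\|Y(t)\xi\|$ with $C$ independent of $t$. Step 2 gives the remaining assertions. \done

\subsection{The Rank Criterion}

\begin{theorem}\label{rankthm}
Let Assumption \ref{a2} hold and let $\cH$ be nonempty. The following are equivalent.
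\begin{enumerate}
\item Problem (LQ) is solvable everywhere for every $H\in\cH$.
\item It is solvable everywhere for every $H$ in some nonempty $L^\infty$-open set of bounded symmetric $\F_T$-measurable weights.
\item Conditions \eqref{R1} and \eqref{R2} hold, and
\begin{equation}\label{R3}
\Pi=I\qquad\text{or}\qquad\rank D=d\,\rank\Pi .
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Proof.} Since $\cH$ is open, 1) implies 2).

``Sufficiency'', 3)$\Rightarrow$1). We verify \eqref{terminal}. If $\Pi=I$, then $y=0$ and $\mu^*=0$, and \eqref{free} steers every state to zero.

Otherwise $\Ran D=(\Ran\Pi)^d$. For $\chi\in\cX$, solve the linear backward equation
\[
dx=(A^0x+BZ\nu)ds+\beta_jdw_j,\qquad \nu=D^\dag(\beta_j-\bar A_j^0x)_{j=1}^d,\qquad x(T)=\chi .
\]
Then $\beta_j=\bar A^0_jx+\bar B_jZ\nu+\gamma_j$ with $\gamma_j\in\Ran Y$. The process $y=Yx$ satisfies
\[
dy=\big(A_*y+(\partial_jY)\gamma_j\big)ds+(\bar A_{*j}y+\gamma_j)dw_j,\qquad y(T)=0 .
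\]
By (F2), $y=0$ and $\gamma=0$. So $x$ solves \eqref{free} with $x(t)\in\Ran\Pi(t)$. Subtracting a solution that steers $x(t)$ to zero gives $\chi\in\cR_t$. Hence $\cR_t=\cX$, and \eqref{terminal} can be met.

``Necessity'', 2)$\Rightarrow$3). Fix $H$ in the open set, and $\varepsilon>0$ such that $H-\varepsilon I$ is also in it. Solvability implies convexity, so the open set lies in $\cH$.

\emph{Condition \eqref{R1}.} Fix $t<T$. Take extremals $z^1,\dots,z^n$ whose states at time $t$ are the coordinate vectors. Let $\tilde P$ have the columns $p^i(t)$. By Lemma \ref{layers}, $\Theta_x(t)+\Theta_p(t)\tilde P=0$. This gives \eqref{R1} at $t$, and continuity extends it to all of $[0,T]$.

\emph{Condition \eqref{R2}.} Extremals may be multiplied by bounded $\F_t$-measurable scalars, so \eqref{green} shows that $\tilde P$ is symmetric. Let $\zeta=(\xi,\pi)$ be bounded and $\F_t$-measurable, with $\JJ\zeta\in\Ran\Theta(t)$. Then $\JJ\zeta\perp z^i(t)$ for all $i$, so $\pi=\tilde P\xi$. Thus $z=\sum_i\xi_iz^i$ is an extremal from $\zeta$, and the optimal cost at $(t,\xi)$ is $\E\,\xi'\pi$.

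The same argument gives the same optimal cost for $H-\varepsilon I$. For that weight, the control of $z$ costs $\E\,\xi'\pi-\varepsilon\|x(T)\|^2$. Hence $z(T)=0$, and Lemma \ref{layers} gives $\JJ z=\Theta\JJ z$ on $[t,T]$. With $c_j=\cC_jz+\cD_jv$, it follows that
\[
\JJ c_j=(\partial_j\Theta)\JJ z+\Theta\JJ c_j .
\]
Direct multiplication gives, for every vector $\tilde v=(\tilde u,\tilde q)$,
\[
(\JJ z)'\cB\tilde v+(\JJ c_j)'\cD_j\tilde v=r'\tilde u-u'G\tilde v .
\]
Let $\tilde v$ be a column of $I-\Upsilon_\Theta^\dag\Upsilon_\Theta$. Then $G\tilde v=0$ and $\Theta\cD_j\tilde v=0$, so $(\JJ z)'\Gamma_\Theta'\tilde v=0$ a.e. By continuity this holds at time $t$, where $\JJ z$ is arbitrary in $\Ran\Theta$. Also $\Gamma_\Theta'\tilde v\in\Ran\Theta$, because $\partial_j\Theta=\Theta\partial_j\Theta+(\partial_j\Theta)\Theta$. Therefore $\Gamma_\Theta'\tilde v=0$, which is \eqref{R2}.

\emph{Condition \eqref{R3}.} Suppose that it fails. Then $Y\ne0$. The bound on $\mu^*$ gives
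\[
\big\|\E[y^*(T)|\F_t]-Y(t)x_0\big\|\le C(T-t)^{1/2}\|Y(t)x_0\| .
\]
So there are $(t,x_0)$ and $c>0$ for which $\Omega_0=\{|y^*(T)|\ge c\}$ has positive probability.

Let $\chi\in\cX$ be bounded and vanish outside $\Omega_0$. Put $L=\chi\,y^*(T)'/|y^*(T)|^2$ on $\Omega_0$ and $L=0$ elsewhere. For small $\lambda$, the weight
\[
H_\lambda=P_0(T)+(I+\lambda L)'\hat H(I+\lambda L)
\]
is in the open set. Since $\Pi L=L$ and $L\Pi=0$, it has the same $H_*$, hence the same $\mu^*$ and $y^*$. Its constraint \eqref{terminal} reads $\Pi\hat H(x(T)+\lambda\chi)=0$. Together with $Yx(T)=y^*(T)$, this determines $x(T)$. So the optimal terminal states for $H$ and $H_\lambda$ differ by $\lambda\chi$, and Theorem \ref{constraint} gives $\chi\in\cR_t$. By the closed graph theorem, the least norm $\nu$ reaching such a $\chi$ satisfies $\|\nu\|\le C\|\chi\|_{L^\infty}$.

Since $\rank D<d\,\rank\Pi$, there is a predictable unit vector $(g_1,\dots,g_d)\in(\Ran\Pi)^d\cap\ker D'$. For small $\delta>0$, let $\eta=0$ up to time $T-\delta$, and afterwards
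\[
d\eta=-\big((A^0)'\eta+\delta^{-1/2}(\bar A^0_j)'g_j\big)ds+\delta^{-1/2}g_jdw_j .
\]
Then $\sup_s\|\eta(s)\|\le C$. It\^o's formula and \eqref{free} give
\[
\E\,\chi'\eta(T)=\E\int_{T-\delta}^T\nu'ZB'\eta\,ds\le C\delta^{1/2}\|\chi\|_{L^\infty}.
\]
Taking the supremum over $\chi$ shows that $\E[1_{\Omega_0}|\Pi(T)\eta(T)|]\to0$ as $\delta\to0$.

Put $m_\delta=\delta^{-1/2}\int_{T-\delta}^Tg_jdw_j$. Since $\Pi g_j=g_j$ and $\Pi$ is bounded and continuous, $\Pi(T)\eta(T)-m_\delta\to0$ in $L^2$. Given $\F_{T-\delta}$, the variable $|m_\delta|$ has second moment $1$ and bounded fourth moment. By H\"older's inequality its conditional mean is at least a constant $c_1>0$. As $\mathbb P(\Omega_0|\F_{T-\delta})\to1_{\Omega_0}$ in $L^2$,
\[
\liminf_{\delta\to0}\E[1_{\Omega_0}|m_\delta|]\ge c_1\mathbb P(\Omega_0)>0 .
\]
This is a contradiction. \done

\begin{remark}
When 3) fails, the problem is unsolvable at some initial pair for a dense set of random terminal weights. Particular weights may still give solvable problems. Theorem \ref{main} identifies them.
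\end{remark}

\section{Open-loop and Closed-loop Solutions}

Assumption \ref{a2} is not used in this section. With the maximal solution of \eqref{ric}, define
\begin{equation}\label{gain}
\cL=\begin{bmatrix}W&0\\ \dot N&0\\ \Gamma&\Upsilon\end{bmatrix},\qquad
K=[F\ \ G]\,\cL^\dag\begin{bmatrix}P\\-I\\0\end{bmatrix}.
\end{equation}
The blocks $P$ and $-I$ occupy the first $2n$ rows.

\begin{lemma}\label{kernel}
$\ker\cL\subseteq\ker[F\ \ G]$ a.e.
\end{lemma}

\emph{Proof.} Put $\dot V=\dot N-\Psi+\Gamma'\Upsilon^\dag\Gamma$ and
\[
f(y,\eta)=y'\dot Vy+2y'\Xi_j\eta_j+\eta_j'W\eta_j .
\]
For $(y,\lambda)\in\ker\cL$ and $\eta_j=\cC_jy+\cD_j\lambda$, completing the square gives
\[
f(y,\eta)+|Fy+G\lambda|^2=y'\dot Ny+|\Upsilon^{1/2}(\lambda+\Upsilon^\dag\Gamma y)|^2=0 .
\]
It remains to show that, a.e., $f(y,\eta)\ge0$ for all $y\in\ker W$ and all $\eta$.

Let $\Lambda_k(W)$ be the coefficient of $\delta^{k-1}$ in the adjugate of $W+\delta I$. It is polynomial in the entries of $W$. Where $\dim\ker W=k$, it is a positive multiple of the projector onto $\ker W$. For a rational vector $a$, consider the semimartingale $y=\Lambda_k(W)a$, with Brownian integrands $\eta_j^0$.

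Apply (F3) to the entries of $Wy$ and to $y'Wy\ge0$. Jumps do not contribute to the Lebesgue densities. We obtain
\[
\Xi_jy+W\eta_j^0=0,\qquad f(y,\eta^0)\ge0\qquad\text{a.e.\ on }\{\dim\ker W=k\}.
\]
On that set, $f(y,\eta)=f(y,\eta^0)+(\eta_j-\eta_j^0)'W(\eta_j-\eta_j^0)\ge0$ for every $\eta$. There are countably many pairs $(k,a)$, and the resulting vectors $y$ are dense in $\ker W$. \done

\begin{theorem}\label{feedback}
1) At every initial pair where Problem (LQ) is solvable, the optimal control of least energy satisfies $u^*=Kx^*$ a.e., with $K$ given by \eqref{gain}.

2) The problem is closed-loop solvable on $[t_0,T]$ if and only if it is open-loop solvable at $(t_0,x_0)$ for every $x_0\in\mathbb R^n$. In that case there are an optimal gain $\hat K$ and stopping times $t_0=\tau_0\le\tau_1\le\dots\le\tau_n\le T$ such that, a.s., $\hat K$ is square integrable on compact subintervals of each $[\tau_{i-1},\tau_i)$ and vanishes on $(\tau_n,T]$.
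\end{theorem}

\emph{Proof.} 1) Let $z^*$ be the extremal of least energy from $(\tau,\xi)$, and let $\sigma\ge\tau$ be a stopping time. Its restriction to $[\sigma,T]$ is optimal by Lemma \ref{MP}. It also has least energy, since any optimal control from $(\sigma,x^*(\sigma))$ can be pasted in without changing the cost. By Theorem \ref{main},
\begin{equation}\label{graph}
p^*(\sigma)=P(\sigma)x^*(\sigma).
\end{equation}

By the proof of that theorem, there are trajectories $z_k$ on $[\tau,T]$ with $\rho(z_k)\to h=\iota(z^*)$, and \eqref{cs} holds with $c=\|h\|$. Since $\E(\JJ z^*(\tau))'z_k(\tau)=\langle h,\rho(z_k)\rangle\to c^2$, relations \eqref{cs} and \eqref{square} give $\Delta(z_k)\to0$.

Let $\tilde z$ be a trajectory on $[\sigma,T]$ with $\tilde v=0$, so that $\|\rho(\tilde z)\|\le C\|\tilde z(\sigma)\|$. Subtract the polarized form of \eqref{square} for $(z_k,\tilde z)$ from \eqref{green} for $(z^*,\tilde z)$. This gives
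\[
\big|\E\big(\JJ z^*(\sigma)-W(\sigma)z_k(\sigma)\big)'\tilde z(\sigma)\big|\le C\big(\|h-\rho(z_k)\|+\Delta(z_k)^{1/2}\big)\|\tilde z(\sigma)\| .
\]
Hence $W(\sigma)z_k(\sigma)\to\JJ z^*(\sigma)$ in $L^2$, uniformly in $\sigma$. Along a subsequence, a.e.\ on $[\tau,T]$,
\[
Wz_k\to\JJ z^*,\qquad \dot Nz_k\to0,\qquad \Gamma z_k+\Upsilon v_k\to0,\qquad Fz_k+Gv_k\to u^* .
\]
The range of a matrix is closed. So for a.e.\ $(t,\omega)$ there is a vector $(y,\lambda)$ with $\cL(y,\lambda)=(\JJ z^*,0,0)$ and $Fy+G\lambda=u^*$. Lemma \ref{kernel} and \eqref{graph} now give $u^*=Kx^*$.

2) ``Necessity'' is immediate. For ``Sufficiency'' we adapt the representation by a matrix of optimal states from \cite{T1,SXY}, allowing that matrix to lose rank. Let the columns of $X$ and $U$ be the least energy optimal states and controls with $X(t_0)=I$. By 1), we may take $U=KX$. Put $\hat K=UX^\dag$. Then $\hat KX=U$, so $Xx_0$ solves the closed-loop equation and its control is optimal.

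An extremal $z$ on $[\sigma,T]$ has least energy exactly when $\iota(z)\perp\iota(\tilde z)$ for all extremals with $\tilde x(\sigma)=0$. This property is preserved by linear combinations with bounded $\F_\sigma$-measurable coefficients. So if $a$ is bounded and $\F_\sigma$-measurable with $X(\sigma)a=0$, then $Xa=0$ on $[\sigma,T]$. In particular, $\ker X(\sigma)\subseteq\ker X(t)$ for $t\ge\sigma$.

Define
\[
\tau_i=\inf\{t>\tau_{i-1}:\rank X(t)<\rank X(\tau_{i-1})\}\wedge T .
\]
On $[\tau_{i-1},\tau_i)$ the rank is constant, so $X^\dag$ is continuous and $\hat K$ is locally square integrable. If $\tau_i<T$, continuity of $X$ shows that the rank has dropped at $\tau_i$. Thus $X$ and $\hat K$ vanish on $(\tau_n,T]$.

Pathwise uniqueness holds on each $[\tau_{i-1},\tau_i)$ by localization, and extends to $\tau_i$ by continuity. It also holds on $[\tau_n,T]$. Hence the closed-loop solution is unique. \done

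\section{Examples}

In all examples $d=1$, and coefficients that are not mentioned are zero.

\emph{Example 1.} In the example of Section I, $r=(p+q,\,p-q)$ and $p$ is a martingale. By \eqref{value}, $W(t)=\operatorname{diag}(0,2(1-t))$ for $t<1$. So the problem is solvable everywhere, with cost $0$. Formula \eqref{gain} gives $K(t)=[1\ \ 1]'/(2(t-1))$, the gain found in \cite{ZX}. The layers give $\Theta=\operatorname{diag}(0,1)$, $\Pi=1$ and $P_0=0$, so \eqref{terminal} is $x(1)=0$.

\medskip
\emph{Example 2.} Let $n=m=1$, $T=2$, $H=1$ and $B=b\,1_{(1,2]}$, where $b$ is bounded, $\F_1$-measurable and a.s.\ nonzero. From \eqref{value} and truncation,
\[
W_{22}(t)=(2-t)b^2\quad(1\le t<2),\qquad W_{22}(0)=1/\E b^{-2},
\]
with $1/\infty=0$. For $x_0\ne0$, the problem is solvable at $(0,x_0)$, or at $(1,x_0)$, exactly when $\E b^{-2}<\infty$. If $\E b^{-2}=\infty$, the range condition in \eqref{crit} fails at time $0$, while only the integrability condition fails at time $1$. The value before $T$ is zero for every such $b$, so it does not distinguish the two cases.

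\medskip
\emph{Example 3.} Let $m=1$, $T=2n$ and $H=I$. Let $B$ be the $i$th coordinate vector on $[2i-1,2i]$, and zero elsewhere. Every state can be steered to zero from time $0$. Starting from the $i$th coordinate vector, every optimal state is nonzero at time $2i-1$ and zero at time $2i$. So no optimal gain is square integrable on any of these $n$ disjoint intervals. The number $n$ in Theorem \ref{feedback} is therefore sharp.

\medskip
\emph{Example 4.} Let $n=3$, $m=2$ and
\[
B'=\begin{bmatrix}-\cos w&1&0\\-\sin w&0&1\end{bmatrix}.
\]
Here $dp=q\,dw$, and the first layer gives $B'p=0$. The drift of $B'p$ is
\[
\tfrac12p_1(\cos w,\sin w)'+q_1(\sin w,-\cos w)',
\]
where $p_1,q_1$ are first entries. The second layer therefore gives $p=0$. All the matrices in Assumption \ref{a2} are periodic in $w$ and have constant rank, so that assumption holds. Conditions \eqref{R1}, \eqref{R2} and \eqref{R3} hold with $\Pi=I$. The problem is solvable everywhere for every uniformly positive $H$.

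If $w$ is replaced in $B$ by any constant, then $\rank\Pi=2$ and $D=0$, so \eqref{R3} fails. Thus the criterion cannot be checked by freezing the coefficients.

\section{Conclusions}

For bounded random coefficients and a convex cost, one Riccati equation for the residual of the maximum principle decides solvability at each initial pair. It also supplies the optimal cost and a feedback gain. Under Assumption \ref{a2}, solvability for all terminal weights in $\cH$ is decided in at most $2n$ algebraic layers, without solving a Riccati equation. We have not obtained a purely algebraic test for a single terminal weight when the conditions of Theorem \ref{rankthm} fail, nor for coefficients of varying rank. In those cases the criterion is Theorem \ref{main}.

\begin{thebibliography}{99}
\bibitem{ZX} H. Zhang and J. Xu, ``On irregular linear quadratic control: Stochastic case,'' arXiv:1712.08866, 2017.
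\bibitem{ZX2} H. Zhang and J. Xu, ``The difference and unity of irregular LQ control and standard LQ control and its solution,'' arXiv:2001.07001, 2020.
\bibitem{SLY} J. Sun, X. Li, and J. Yong, ``Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems,'' \emph{SIAM J. Control Optim.}, vol. 54, pp. 2274--2308, 2016.
\bibitem{WSY} H. Wang, J. Sun, and J. Yong, ``Weak closed-loop solvability of stochastic linear-quadratic optimal control problems,'' arXiv:1806.05215.
\bibitem{Bi} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol. 14, pp. 419--444, 1976.
\bibitem{T1} S. Tang, ``General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations,'' \emph{SIAM J. Control Optim.}, vol. 42, pp. 53--75, 2003.
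\bibitem{T2} S. Tang, ``Dynamic programming for general linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol. 53, pp. 1082--1106, 2015.
\bibitem{SXY} J. Sun, J. Xiong, and J. Yong, ``Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls,'' \emph{Ann. Appl. Probab.}, vol. 31, pp. 460--499, 2021.
\bibitem{ZYM} F. Zhang, Z. Yang, and Q. Meng, ``Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures,'' arXiv:2612.01354, 2026.
\bibitem{Pe} S. Peng, ``Backward stochastic differential equation and exact controllability of stochastic control systems,'' \emph{Progr. Natur. Sci.}, vol. 4, pp. 274--284, 1994.
\bibitem{Go} D. Goreac, ``A Kalman-type condition for stochastic approximate controllability,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 346, pp. 183--188, 2008.
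\bibitem{LW} Q. L\"u and Y. Wang, ``A unified Kalman-type classification of controllability for linear stochastic systems,'' arXiv:2610.14975, 2026.
\bibitem{MY} J. Ma and J. Yong, \emph{Forward-Backward Stochastic Differential Equations and Their Applications}. Springer, 1999.
\bibitem{Do} R. G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol. 17, pp. 413--415, 1966.
\bibitem{HS} M. L. J. Hautus and L. M. Silverman, ``System structure and singular control,'' \emph{Linear Algebra Appl.}, vol. 50, pp. 369--402, 1983.
\bibitem{Ko} J. J. Kohn, ``Pseudo-differential operators and hypoellipticity,'' in \emph{Proc. Sympos. Pure Math.}, vol. 23, 1973, pp. 61--69.
\bibitem{PW} K. D. Phung and G. Wang, ``An observability estimate for parabolic equations from a measurable set in time and its applications,'' \emph{J. Eur. Math. Soc.}, vol. 15, pp. 681--703, 2013.
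\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, 2005.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}. North-Holland, 1982.
\end{thebibliography}

\end{document}
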